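# Gibbs Twins: A Converse to the Single-Letter Information Bound, and the Private Algorithm That Overfits the Most

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information between a hypothesis and its training set can exceed the sum of the single-letter informations by an infinite amount. Rodríguez-Gálvez, Thobaben, and Skoglund attribute the excess to spurious dependencies among the samples. We ask whether these dependencies are dispensable: *can another algorithm overfit in the same way without creating them?* We obtain two kinds of results.

- *Information.* Every algorithm has a differentially private Gibbs "twin" with the same output law. The *total* information of the twin is at most a constant times the *single-letter* information of the original. For all bounded losses at once, the twin reproduces any prescribed fraction $\theta<1$ of the generalization error, up to a fast-rate remainder. The constants do not depend on the problem or the sample size. For bounded density ratios, the remainder can be removed at a smaller constant $\theta$. In general, removing it can cost infinite information.
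- *Privacy.* For every 0–1 loss, data distribution, and sample size, no $\varepsilon$-differentially private algorithm overfits more than $1+8e^\varepsilon$ times the $\varepsilon$-private Gibbs algorithm with the same output law. For $\varepsilon\le1$, this determines the worst-case generalization error under privacy, problem by problem, up to universal constants.

**Keywords:** Generalization, Single-Letter Bounds, Gibbs Posterior, Differential Privacy

## 1 Introduction

### 1.1 Background

Let an algorithm return a hypothesis $W$ from i.i.d. samples $S=(Z_1,\dots,Z_n)$. Its generalization error can be bounded with several information measures, which Rodríguez-Gálvez, Thobaben, and Skoglund [1, Section 4.3] order as

$$
\sum_{i=1}^n I(W;U_i\mid \tilde Z_{i,0},\tilde Z_{i,1})\le\sum_{i=1}^n I(W;Z_i)\le I(W;S)\le\sum_{i=1}^n I(W;Z_i\mid S^{-i}). \tag{1.1}
$$

Here $S^{-i}$ omits the $i$-th sample, and the fair bit $U_i$ selects $Z_i=\tilde Z_{i,U_i}$ from two independent candidates. These measures come from [2–6].

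For a given algorithm, the chain cannot be reversed. If $W$ is the average of Gaussian samples, the second term stays bounded while the third is infinite. The reason is that the samples become dependent once $W$ is known, and these are the dependencies that [1] calls spurious.

The expected generalization error, however, depends only on the joint law of $W$ and one random training sample. Many algorithms share that law. It is therefore natural to ask whether the overfitting of an algorithm can be reproduced by one for which (1.1) does reverse. Running the single-letter channel on one sample uses little information, but it divides the generalization error by $n$. The difficulty is to lose only a constant.

### 1.2 Overview of the Paper

Section 2 fixes the notation. Section 3 answers the question. We show that the Gibbs variational principle has a version in which single-letter information replaces total information (Theorem 3.1), and we obtain the twins from it by duality (Theorems 3.2 and 3.3). Proposition 3.1 shows that the remainder in these theorems cannot be avoided in general.

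Section 4 applies the same tools to differential privacy (DP). The monograph closes by asking when privacy yields bounds that improve with the sample size [1, Chapter 7]. For 0–1 losses, we identify the worst private algorithm (Theorem 4.1) and its generalization error at every sample size (Theorem 4.2).

## 2 Preliminaries

### 2.1 Algorithms and Their Single-Letter Law

The spaces $\mathcal W$ and $\mathcal Z$ are standard Borel, all functions are measurable, and $S\sim P^{\otimes n}$. An algorithm $\mathbb A$ is a Markov kernel from $\mathcal Z^n$ to $\mathcal W$. Its *output law* is $\mu=\mathbb P_W$. It is $(\varepsilon,\delta)$-DP if $\mathbb A(E\mid s)\le e^\varepsilon\mathbb A(E\mid s')+\delta$ whenever $s$ and $s'$ differ in one sample, and $\varepsilon$-DP if $\delta=0$.

Let $J$ be an independent uniform index, and put

$$
p:=\mathbb P_{W,Z_J},\qquad q:=\mu\otimes P .
$$

We use the same letters for densities with respect to a dominating measure. The expected generalization error for a bounded loss $\ell$ is

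$$
\operatorname{gen}(\mathbb A,\ell)=\int \ell\,(q-p).
$$

We measure single-letter dependence with

$$
\mathsf H:=\int(\sqrt p-\sqrt q)^2,\qquad \tau:=\int(p-2q)_+\le2\mathsf H .
$$

Up to a factor of four, $n\mathsf H$ lies below the whole chain (1.1):

$$
n\mathsf H\le\sum_i I(W;Z_i),\qquad n\mathsf H\le4\sum_i I(W;U_i\mid\tilde Z_{i,0},\tilde Z_{i,1}). \tag{2.1}
$$

The first inequality follows from convexity and $\mathrm{Hel}^2\le D_{\rm KL}$. For the second, let $P_0,P_1$ be the laws of $(W,\tilde Z_{i,0},\tilde Z_{i,1})$ given $U_i=0,1$, and let $M$ be their average. Their $(W,\tilde Z_{i,0})$-marginals are $\mathbb P_{W,Z_i}$ and $q$. Hence

$$
\mathrm{Hel}^2(\mathbb P_{W,Z_i},q)\le 2D_{\rm KL}(P_0\|M)+2D_{\rm KL}(P_1\|M)=4I(W;U_i\mid\tilde Z_{i,0},\tilde Z_{i,1}).
$$

**Definition 2.1.** An algorithm $\mathbb B$ on $S$ is a *$\theta$-twin of $\mathbb A$ with error $\eta$* if it has the same output law and

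$$
|\operatorname{gen}(\mathbb B,\ell)-\theta\operatorname{gen}(\mathbb A,\ell)|\le\eta\quad\text{for every }\ell:\mathcal W\times\mathcal Z\to[0,1].
$$

The twin is *exact* if $\eta=0$, that is, if its single-letter law is $\theta p+(1-\theta)q$.

### 2.2 Gibbs Algorithms

Given $h:\mathcal W\times\mathcal Z\to[0,1]$, a parameter $\beta>0$, and a prior $Q$, the Gibbs algorithm draws from

$$
G_s(dw)=\frac{1}{N(s)}e^{-\beta\sum_i h(w,z_i)}\,Q(dw).
$$

It is permutation invariant and $2\beta$-DP [7].

We use the solvability of the Schrödinger system [8, Section 4]. For probability measures $\mu,\nu$ and a bounded cost $c$, there are bounded $\varphi_1,\varphi_2$ such that $e^{\varphi_1(w)+\varphi_2(s)-c(w,s)}\,\mu\otimes\nu$ has marginals $\mu$ and $\nu$. Taking $c=\beta\sum_i h(w,z_i)$ and $Q\propto e^{\varphi_1}\mu$ gives a Gibbs algorithm with any prescribed output law $\mu$. We denote it by $\mathbb G_h$.

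For an algorithm $\mathbb B$ with output law $\mu$, let $\pi_{\mathbb B}$ be the law of $(W,S)$ and put $F(\mathbb B,h):=\operatorname{gen}(\mathbb B,h)-I(W;S)/(n\beta)$. Expanding the relative entropy gives the variational principle

$$
F(\mathbb G_h,h)-F(\mathbb B,h)=\frac{1}{n\beta}D_{\rm KL}(\pi_{\mathbb B}\|\pi_{\mathbb G_h})\ge0. \tag{2.2}
$$

Moreover, the output $W^*$ of $\mathbb G_h$ satisfies

$$
I(W^*;S)\le\sum_i I(W^*;Z_i\mid S^{-i})\le n\beta\operatorname{gen}(\mathbb G_h,h). \tag{2.3}
$$

To see this, let $S^{(i)}$ be $S$ with its $i$-th sample redrawn. The $i$-th summand is at most $\mathbb E D_{\rm KL}(G_S\|G_{S^{(i)}})$. This equals $\beta\operatorname{gen}(\mathbb G_h,h)$, because the two log-normalizers have the same mean. Identities of this kind appear in [9, 10].

## 3 Gibbs Twins

In this section, we first split a loss into a part that no algorithm overfits more than the Gibbs algorithm does, and a small residual. We then use the split to compare an arbitrary algorithm with the Gibbs algorithm and to construct the twins.

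### 3.1 Decomposing a Loss Through the Backward Channel

Let $\psi(t):=\sup_{|y|\le1}\{yt-y^2/4\}$. This function is convex and at most $\min\{t^2,|t|\}$.

**Lemma 3.1.** *Fix $\mu$, $h$, and $\beta$, and let $g:=\operatorname{gen}(\mathbb G_h,h)$. There is a function $r:\mathcal W\times\mathcal Z\to[-2,2]$ such that:*

1. *$\operatorname{gen}(\mathbb A,h-r)\le g$ for every algorithm $\mathbb A$ with output law $\mu$;*
2. *$\int r^2q\le 4g/(1-e^{-2\beta})$;*
3. *$\int\psi(\beta r)\,q\le10\beta g$;*
4. *if $h$ takes values in $\{0,1\}$, then $\int|r|\,q\le8g/(1-e^{-2\beta})$.*

To prove the lemma, write $\langle\cdot\rangle$ for the average over $w\sim G_s$, and define

$$
\bar h(s,z):=\langle h(w,z)\rangle,\qquad D:=h(w,z)-h(w,z_1),\qquad x(w,s,z):=D-\langle D\rangle .
$$

For $(W,S')\sim\pi_{\mathbb G_h}$, set

$$
r(w,z):=\mathbb E[x(W,S',z)\mid W=w].
$$

Then $h-r$ equals $\mathbb E[\bar h(S',z)\mid W=w]$ plus a function of $w$ alone. The latter contributes nothing to a generalization error.

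**Claim 1.** Run $\mathbb A$ on $S$ to obtain $W$. Then draw $S'$ given $W$ from the backward channel of $\mathbb G_h$, conditionally independently of $S$. Since $W\sim\mu$, both $S$ and $S'$ have law $P^{\otimes n}$. The log-normalizers therefore cancel in expectation:

$$
0\le\mathbb E D_{\rm KL}(G_{S'}\|G_S)=n\beta\,\mathbb E\big[\bar h(S',Z_J)-\bar h(S',Z'_J)\big].
$$

With an independent $Z\sim P$, it follows that

$$
\operatorname{gen}(\mathbb A,h-r)=\mathbb E\big[\bar h(S',Z)-\bar h(S',Z_J)\big]\le\mathbb E\big[\bar h(S',Z)-\bar h(S',Z'_J)\big]=g.
$$

**An identity for the remaining claims.** By Jensen's inequality, it suffices to prove Claims 2–4 for $x(W,S',Z)$ in place of $r(W,Z)$. Put $y:=-\beta x$, so that $\langle y\rangle=0$. Replacing $z_1$ by $z$ tilts $G_s$ by the density $e^y/\langle e^y\rangle$. Averaged over $(S',Z)$, the mean of $D$ is $g$ before this replacement. After it, the mean is $-g$, since the two samples exchange roles. Hence

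$$
2\beta g=\mathbb E[T],\qquad T:=\frac{\langle ye^y\rangle}{\langle e^y\rangle}. \tag{3.1}
$$

**Claim 2.** We have $T=\int_0^1\operatorname{Var}_t(y)\,dt$, where the variance is taken under the tilt $e^{ty}/\langle e^{ty}\rangle$. The oscillation of $y$ is at most $2\beta$, so this density is at least $e^{-2\beta t}$. Thus $\operatorname{Var}_t(y)\ge e^{-2\beta t}\langle y^2\rangle$, and $T\ge\frac\beta2(1-e^{-2\beta})\langle x^2\rangle$. Substituting into (3.1) proves the claim.

**Claim 3.** By (3.1), it suffices to show that $T\ge\frac15\langle\min\{y^2,|y|\}\rangle$. Let $\Lambda:=\log\langle e^y\rangle$. If $\Lambda\le1$, then

$$
T\ge e^{-1}\langle y(e^y-1)\rangle\ge e^{-1}(1-e^{-1})\langle\min\{y^2,|y|\}\rangle,
$$

and the constant exceeds $1/5$. If $\Lambda>1$, note that $T-\Lambda$ is a relative entropy and hence nonnegative. Therefore

$$
\tfrac12\langle|y|\rangle=\langle y_+\rangle\le\log\langle e^{y_+}\rangle\le\log(1+e^\Lambda)\le2\Lambda\le2T.
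$$

**Claim 4.** Now $D$ is integer-valued. For an independent copy $D'$ under $G_s$,

$$
\langle|x|\rangle\le\langle|D-D'|\rangle\le\langle(D-D')^2\rangle=2\langle x^2\rangle .
$$

The estimate of $\mathbb E\langle x^2\rangle$ from Claim 2 completes the proof. ∎

### 3.2 A Single-Letter Gibbs Variational Principle

By (2.2), every algorithm satisfies $\operatorname{gen}(\mathbb A,h)\le g+I(W;S)/(n\beta)$. The next theorem replaces the total information by single-letter quantities.

**Theorem 3.1.** *Let $\mathbb A$ be any algorithm, let $h$ take values in $[0,1]$, and let $\beta>0$. Let $g=\operatorname{gen}(\mathbb G_h,h)$, where $\mathbb G_h$ has the output law of $\mathbb A$. Then*

$$
\operatorname{gen}(\mathbb A,h)\le\Big(\sqrt g+\sqrt{\tfrac{4\mathsf H}{1-e^{-2\beta}}}\Big)^2 \tag{3.2}
$$

*and*

$$
\operatorname{gen}(\mathbb A,h)\le11g+\frac{3\mathsf H}{2\beta}+2\tau. \tag{3.3}
$$

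By Claim 1 of Lemma 3.1, $\operatorname{gen}(\mathbb A,h)\le g+\int r(q-p)$. For (3.2), write $q-p=2\sqrt q(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2$. The Cauchy–Schwarz inequality and $|r|\le2$ give

$$
\int r(q-p)\le2\Big(\mathsf H\int r^2q\Big)^{1/2}+2\mathsf H,
$$

and Claim 2 yields (3.2).

For (3.3), let $p_0:=\min\{p,2q\}$ and $Y:=1-p_0/q\in[-1,1]$. Then $Y^2q\le(1+\sqrt2)^2(\sqrt q-\sqrt p)^2$, so $\int Y^2q\le6\mathsf H$. By the definition of $\psi$ and Claim 3,

$$
\int r(q-p)\le\int rYq+2\tau\le\frac1\beta\int\Big(\psi(\beta r)+\frac{Y^2}4\Big)q+2\tau\le10g+\frac{3\mathsf H}{2\beta}+2\tau .\qquad∎
$$

### 3.3 Private Twins

Theorem 3.1 treats one loss at a time. Our main result provides a single Gibbs algorithm that imitates $\mathbb A$ on all of them.

**Theorem 3.2.** *For every algorithm $\mathbb A$, every $\theta\in(0,1)$, and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-DP Gibbs algorithm that is a $\theta$-twin of $\mathbb A$ with error*

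$$
\frac{6.4\,\theta}{1-\theta}\cdot\frac{\mathsf H}{\varepsilon},
$$

*and whose output $W^*$ satisfies*

$$
I(W^*;S)\le\sum_iI(W^*;Z_i\mid S^{-i})\le\frac{3.2\,\theta}{(1-\sqrt\theta)^2}\;n\mathsf H .
$$

At $\theta=1/8$, the last coefficient is below one. By (2.1), the largest term of (1.1) for the twin is then at most $\sum_iI(W;Z_i)$ for the original. For fixed $\varepsilon$, the error is of order $\mathsf H$, whereas generalization errors can be of order $\sqrt{\mathsf H}$.

The twin is a Gibbs algorithm for a surrogate loss, which the next lemma selects.

**Lemma 3.2.** *For every $\mathbb A$, $\theta\in(0,1)$, and $\beta>0$, there is an $h$ with values in $[0,1]$ such that $\mathbb G_h$ is a $\theta$-twin of $\mathbb A$ with error $\theta a-g\ge0$. Here $a:=\operatorname{gen}(\mathbb A,h)$ and $g:=\operatorname{gen}(\mathbb G_h,h)$.*

To prove the lemma, let $\Psi(h):=F(\mathbb G_h,h)$. By (2.2), $\Psi(h)$ is the supremum of $F(\mathbb B,h)$ over algorithms with output law $\mu$ and finite information. The single-letter laws of these algorithms are absolutely continuous with respect to $q$. Hence $\Psi$ is weak-\* lower semicontinuous on $\{0\le h\le1\}\subset L^\infty(p+q)$. This set is weak-\* compact, so some $h$ maximizes $\theta\operatorname{gen}(\mathbb A,h)-\Psi(h)$ on it.

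Take any $\ell$ with values in $[0,1]$, and put $h_t:=h+t(\ell-h)$. The optimality of $h$ and (2.2) give

$$
t\theta\operatorname{gen}(\mathbb A,\ell-h)\le\Psi(h_t)-\Psi(h)\le t\operatorname{gen}(\mathbb G_{h_t},\ell-h).
$$

Since $|F(\mathbb B,h_t)-F(\mathbb B,h)|\le2t$, equation (2.2) also gives $D_{\rm KL}(\pi_{\mathbb G_{h_t}}\|\pi_{\mathbb G_h})\le4n\beta t$. By Pinsker's inequality, we may divide by $t$ and let $t\downarrow0$. This yields

$$
\theta\operatorname{gen}(\mathbb A,\ell)-\operatorname{gen}(\mathbb G_h,\ell)\le\theta a-g.
$$

Replacing $\ell$ by $1-\ell$ proves the lemma. ∎

To prove Theorem 3.2, apply the lemma with $\beta=\varepsilon/2$, and let $\kappa:=4\mathsf H/(1-e^{-\varepsilon})\le6.4\,\mathsf H/\varepsilon$. By (3.2),

$$
g\le\theta a\le\theta(\sqrt g+\sqrt\kappa)^2\le g+\frac{\theta\kappa}{1-\theta}.
$$

This bounds the error $\theta a-g$. The first two inequalities also give $g\le\theta\kappa/(1-\sqrt\theta)^2$, and (2.3) then bounds the information. ∎

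A general transfer principle follows by taking $\theta=1/8$ and $\varepsilon=1$.

**Corollary 3.1.** *Fix $P$, $n$, $\mu$, and a loss $\ell$ with values in $[0,1]$. Let $\Phi$ be nondecreasing. Suppose that every $1$-DP Gibbs algorithm $\mathbb B$ with output law $\mu$ satisfies $\operatorname{gen}(\mathbb B,\ell)\le\Phi\big(\sum_iI(W;Z_i\mid S^{-i})\big)$. Then every algorithm with output law $\mu$ satisfies*

$$
\operatorname{gen}(\mathbb A,\ell)\le8\,\Phi(n\mathsf H)+8\mathsf H .
$$

Thus any bound stated with the total or the random-subset information has a single-letter version and a single-letter conditional version, however it was proved. The function $\Phi$ may depend on the loss, the data distribution, and the output law.

### 3.4 Exact Twins

If the twin need not be private, its error depends only on the upper tail of the density ratio $p/q$.

**Theorem 3.3.** *Every algorithm has a $\frac1{16}$-twin with error $\tau/4$ whose output satisfies*

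$$
I(W^*;S)\le n\mathsf H\le\sum_iI(W;Z_i).
$$

*If $p\le Mq$ for a constant $M\ge1$, there is an exact $\frac1{16M}$-twin with the same information bound.*

Apply Lemma 3.2 with $\theta=1/16$, and put $\rho:=3\mathsf H/(2\beta)+2\tau$. By (3.3), $16g\le a\le11g+\rho$. Hence $g\le\rho/5$, and the error is at most $\rho/16$.

If $\tau>0$, choose $\beta=\mathsf H/\tau$. Then $\rho=3.5\tau$, and (2.3) gives $I(W^*;S)\le0.7n\mathsf H$.

If $\tau=0$, let $\beta\to\infty$. The errors tend to zero, while the informations stay below $0.3n\mathsf H$. The joint densities with respect to $\mu\otimes P^{\otimes n}$ are therefore uniformly integrable, and a subsequence converges weakly in $L^1$. The limit has the correct marginals and defines an exact twin. It obeys the information bound because relative entropy is lower semicontinuous.

For the last statement, first modify $\mathbb A$: run it with probability $1/M$, and otherwise return an independent draw from $\mu$. This makes $\tau=0$, divides every generalization error by $M$, and does not increase $\mathsf H$. ∎

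### 3.5 Limitations of the Twins

The order $\mathsf H/\varepsilon$ of the error in Theorem 3.2 is optimal. Let $n=1$, let $Z$ be a fair sign, and let $\varepsilon\le\theta$. With probability $1-\alpha$, return $W=0$. Otherwise, return a sign with conditional mean $(\varepsilon/\theta)Z$. Then $\mathsf H\le\alpha\varepsilon^2/\theta^2$, and for $\ell=(1-wz)/2$ we have $\theta\operatorname{gen}(\mathbb A,\ell)=\alpha\varepsilon/2$. An $\varepsilon$-DP algorithm with the same output law has generalization error at most $\frac\alpha2\tanh\frac\varepsilon2\le\alpha\varepsilon/4$. Its error as a twin is thus at least $\theta^2\mathsf H/(4\varepsilon)$.

Exactness can fail even without privacy. An exact $\frac1n$-twin with information at most $\frac1n\sum_iI(W;Z_i)$ always exists: apply the single-letter channel to $Z_1$. In general, nothing better is possible.

**Proposition 3.1.** *For every $n\ge2$, there are a data distribution and an algorithm with $\sum_iI(W;Z_i)<\infty$ such that every exact $\theta$-twin with $\theta>1/n$ has $I(W^*;S)=\infty$.*

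The proof is in Appendix A. The dependencies among the samples are therefore sometimes forced by the single-letter law. By Theorem 3.3, changing the diluted law by at most $\tau/4$ in total variation always brings their cost down to the single-letter level.

### 3.6 Bibliographic Remarks

The comparisons in [1, 3, 6, 11] concern a fixed algorithm. Harutyunyan et al. [12] show that single-letter information does not control the second moment of the generalization gap. This is consistent with our results, since twins match expectations only. We are not aware of an earlier converse to (1.1) of the kind in Theorems 3.2 and 3.3.

The closest work is that of Liu [13], who bounds a sub-Gaussian process evaluated at an index with prescribed law and bounded total information. He also reports matching lower bounds for Gaussian processes. Our results hold for arbitrary i.i.d. data, assume only single-letter control, and treat all losses at once.

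Claim 1 of Lemma 3.1 is the cyclical monotonicity of gradients of convex functions, familiar from optimal transport [14]. Resampling through a backward channel is in the spirit of the Bayesian proofs of the majorizing measure and Bernoulli theorems [15, 16]. We use neither theorem.

## 4 Privacy and Worst-Case Overfitting

In this section, the loss $\ell$ takes values in $\{0,1\}$. Privacy controls the density ratio $p/q$ uniformly, and Lemma 3.1 controls the residual in $L^1$. Together they remove the additive term $\mathsf H/\varepsilon$.

### 4.1 The Gibbs Algorithm Overfits the Most

**Theorem 4.1.** *Let $\mathbb A$ be $(\varepsilon,\delta)$-DP with $\varepsilon>0$. Let $\mathbb G_\ell$ be the $\varepsilon$-DP Gibbs algorithm with $\beta=\varepsilon/2$ and the same output law. Then*

$$
\operatorname{gen}(\mathbb A,\ell)\le(1+8e^\varepsilon)\operatorname{gen}(\mathbb G_\ell,\ell)+4\delta .
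$$

The measure $q$ is the law of $(\mathbb A(S^{(J)}),Z_J)$. Privacy thus gives $\int(p-e^\varepsilon q)_+\le\delta$ and $\int(q-e^\varepsilon p)_+\le\delta$. Consequently,

$$
\int\big(|p-q|-(e^\varepsilon-1)q\big)_+\le2\delta. \tag{4.1}
$$

Apply Lemma 3.1 with $h=\ell$. Claims 1 and 4 and the bound $|r|\le2$ give

$$
\operatorname{gen}(\mathbb A,\ell)\le g+(e^\varepsilon-1)\int|r|\,q+4\delta\le g+8e^\varepsilon g+4\delta.\qquad∎
$$

The Gibbs posterior, which optimizes the PAC-Bayesian certificates in [1, Chapter 5], is thus also the private algorithm with the largest generalization error, up to the factor $1+8e^\varepsilon$.

### 4.2 A Formula for the Worst Case

Let $\mathcal W$ be countable, and let $\mathfrak G(n,\varepsilon)$ be the supremum of $\operatorname{gen}(\mathbb A,\ell)$ over all $\varepsilon$-DP algorithms. Writing $P_n$ for the empirical measure, define

$$
\mathcal K(n,\varepsilon):=\inf_f\Big\{\mathbb E\sup_w\,(P-P_n)f(w,\cdot)+\varepsilon\sup_w\|\ell(w,\cdot)-f(w,\cdot)\|_{L^1(P)}\Big\},
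$$

where $f$ ranges over bounded functions on $\mathcal W\times\mathcal Z$.

**Theorem 4.2.** *For every 0–1 loss, every $P$, every $n$, and every $\varepsilon\in(0,1]$,*

$$
\tfrac1{28}\,\mathcal K(n,\varepsilon)\le\mathfrak G(n,\varepsilon)\le2\,\mathcal K(n,\varepsilon).
$$

*The lower bound holds already for the supremum over Gibbs algorithms for $\ell$ with $\beta=\varepsilon/2$.*

In words, one proof strategy is optimal on every problem: use uniform convergence for an approximation of the loss, and privacy for what remains.

The upper bound follows by writing $\ell=f+(\ell-f)$ and using (4.1) with $\delta=0$ and $e^\varepsilon-1\le2\varepsilon$.

For the lower bound, let $g^\star$ be the supremum over Gibbs algorithms. For an algorithm $\mathbb B$ with finite range, private or not, and for $|r|\le2$, put

$$
L(\mathbb B,r):=\operatorname{gen}(\mathbb B,\ell-r)+\varepsilon\,\mathbb E\|r(W,\cdot)\|_{L^1(P)} .
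$$

Lemma 3.1, applied with the output law of $\mathbb B$, gives

$$
\inf_rL(\mathbb B,r)\le\Big(1+\frac{8\varepsilon}{1-e^{-\varepsilon}}\Big)g^\star\le14g^\star.
$$

The admissible $r$ form a product of weak-\* compact balls of $L^\infty(P)$. The function $L$ is convex and lower semicontinuous in $r$, and affine in $\mathbb B$. Under these conditions the Kneser–Fan minimax theorem [17] allows us to exchange the infimum and the supremum. Hence a single $r$ satisfies $L(\mathbb B,r)\le14g^\star$ for all such $\mathbb B$.

Constant algorithms now give $\varepsilon\sup_w\|r(w,\cdot)\|_{L^1(P)}\le14g^\star$. Algorithms that maximize $(P-P_n)(\ell-r)(w,\cdot)$ over growing finite sets give $\mathbb E\sup_w(P-P_n)(\ell-r)(w,\cdot)\le14g^\star$. Taking $f=\ell-r$ completes the proof. ∎

The formula implies a scaling law: up to constants, $\mathfrak G/\varepsilon$ is unchanged when $n$ grows with $n\varepsilon^2$ held fixed. Below, $\asymp$ hides universal constants. The proof is in Appendix B.

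**Corollary 4.1.** *For all integers $n,k\ge1$ and all $\varepsilon\in(0,1]$,*

$$
\mathfrak G\big(kn,\varepsilon/\sqrt k\big)\asymp\mathfrak G(n,\varepsilon)/\sqrt k .
$$

### 4.3 Further Bibliography on Privacy and Generalization

The classical guarantees [18, 19] are of order $\varepsilon$, and their tightness is shown on specially chosen query classes [19, 20]. The max-information bounds of [21] also do not depend on the loss class. For permutation-invariant algorithms on finite alphabets, [1, Chapter 6] gives upper bounds that vanish with $n$, and [22] continues this line with typicality arguments. Theorem 4.2 gives matching upper and lower bounds for each 0–1 loss and distribution, at every $n$ and every $\varepsilon\le1$. Its form, an $L^1$ part plus the supremum of a process, recalls the decomposition of Bednorz and Latała [23].

## 5 Discussion and Future Work

The measures in (1.1) can be far apart on a given algorithm. We showed that they nevertheless permit the same overfitting, up to constants and a fast-rate remainder, and that a private Gibbs algorithm realizes it. The twin depends on the data distribution, so it is a tool for analysis and not a distribution-free learner. Its privacy does hold for all training sets.

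We have not settled the analogue of Theorem 4.2 for real-valued losses. The upper bound remains valid, but the lower bound uses the integrality of the loss in Claim 4 of Lemma 3.1. We also do not know the optimal growth of the twin's information as $\theta\to1$.

## Appendices

### A Proof of Proposition 3.1

Each sample $Z_i$ consists of independent standard Gaussian sequences $Z_{i,u}$, one for each pair $u\subset\{1,\dots,n\}$. The algorithm draws a dimension $d\ge2$ with probability $\omega_d\propto(d\log d)^{-2}$. It returns $d$ and, for every $u=\{i,j\}$, the first $d$ coordinates $W_u$ of $(Z_{i,u}+Z_{j,u})/\sqrt2$. Then

$$
\sum_iI(W;Z_i)=\binom n2\log2\,\sum_dd\,\omega_d<\infty .
$$

Below, all sequences are truncated to their first $d$ coordinates. Let $R_d$ be the set of $(w,z)$ such that $w$ has dimension $d$ and, for some $i$, every pair $u\ni i$ satisfies

$$
w_u\cdot z_u\ge d/\sqrt2-d^{3/4},\qquad\|w_u\|^2\le d+d^{3/4}.
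$$

By Chebyshev's inequality, $p(R_d)=(1-o(1))\,\omega_d$ as $d\to\infty$.

Let $W^*$ be the output of an exact $\theta$-twin, and let $N_d$ count the samples $Z_a$ with $(W^*,Z_a)\in R_d$. Since $W^*$ has dimension $d$ with probability $\omega_d$,

$$
n\theta\,p(R_d)\le\mathbb EN_d\le\omega_d+n\,\mathbb P[N_d\ge2].
$$

As $n\theta>1$, there is a $c>0$ with $\mathbb P[N_d\ge2]\ge2c\,\omega_d$ for large $d$.

If $N_d\ge2$, two samples $Z_a,Z_b$ satisfy the conditions above for a common pair $u$, because any two indices, equal or not, lie in a common pair. Put $V:=(Z_{a,u}+Z_{b,u})/\sqrt2$. Then $W^*_u\cdot V\ge d-\sqrt2\,d^{3/4}$. Outside an event of probability at most $n^4e^{-\sqrt d/8}=o(\omega_d)$, every vector of this form satisfies $\|V\|^2\le d+d^{3/4}$. In that case,

$$
\|W_u^*-V\|^2\le5d^{3/4}.
$$

Let $E_d$ be the event that the output has dimension $d$ and that this inequality holds for some $a\ne b$ and some $u$. Under the joint law of $(W^*,S)$, its probability is at least $c\,\omega_d$ for large $d$. Under the product law, $W_u^*-V\sim\mathcal N(0,2I_d)$, so Chernoff's bound gives probability at most $\omega_d\,n^4(7d^{-1/4})^{d/2}$.

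The events $E_d$ are disjoint. By the data processing inequality, for some $c'>0$ and $d_0$,

$$
I(W^*;S)\ge c'\sum_{d\ge d_0}\omega_d\,d\log d-1=\infty.\qquad∎
$$

### B Proof of Corollary 4.1

Let $\xi(w,z):=P\ell(w,\cdot)-\ell(w,z)$ and

$$
\Lambda_Q(n,\beta):=\mathbb E\log\int e^{\beta\sum_{i\le n}\xi(w,Z_i)}Q(dw).
$$

As a function of $\beta$, this is convex, nonnegative, and zero at the origin. Its derivative is $n$ times the generalization error of the Gibbs algorithm whose prior is proportional to $e^{n\beta P\ell(w,\cdot)}Q(dw)$. Convexity gives $\frac\beta2\Lambda_Q'(n,\beta/2)\le\Lambda_Q(n,\beta)\le\beta\Lambda_Q'(n,\beta)$. Also, $t\,\mathcal K(n,\varepsilon)\le\mathcal K(n,t\varepsilon)\le\mathcal K(n,\varepsilon)$ for $t\le1$. Theorem 4.2 therefore yields

$$
\sup_Q\Lambda_Q(n,\beta)\asymp n\beta\,\mathcal K(n,\beta)\qquad(\beta\le\tfrac12). \tag{B.1}
$$

Next, let $\langle\cdot\rangle$ be the average under any fixed law on $\mathcal W$. Put $y:=\xi-\langle\xi\rangle$, $v:=\langle Py^2\rangle$, and $x:=\beta k^{-1/2}\sum_{i\le k}y(w,Z_i)$. We claim that, for $\beta\le1/2$ and every $k\ge1$,

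$$
\beta^2v/20\le\mathbb E\log\langle e^x\rangle\le2\beta^2v. \tag{B.2}
$$

Since $|\beta y|\le1$, we have $\mathbb Ee^x\le e^{\mathbb Ex^2}\le1+2\mathbb Ex^2$ for each $w$. Jensen's inequality then gives the upper bound.

For the lower bound, $e^x\ge1+x+\min\{x^2,1\}/e$ and $\langle x\rangle=0$ imply $\log\langle e^x\rangle\ge\frac14\langle\min\{x^2,1\}\rangle$. Moreover, $\mathbb Ex^4\le4\mathbb Ex^2$. By the Cauchy–Schwarz inequality,

$$
(\mathbb Ex^2)^2\le\mathbb E\min\{x^2,1\}\cdot\mathbb E\max\{x^2,x^4\}\le5\,\mathbb Ex^2\cdot\mathbb E\min\{x^2,1\}.
$$

This proves (B.2).

Centering $\xi$ at $\langle\xi\rangle$ changes the logarithm only by a term of mean zero. We may thus condition on all the other samples and use (B.2) to exchange one sample for a block of $k$ samples. Doing this $n$ times, in either direction, gives

$$
\Lambda_Q\big(n,\tfrac\beta7\big)\le\Lambda_Q\big(kn,\tfrac\beta{\sqrt k}\big),\qquad\Lambda_Q\big(kn,\tfrac\beta{7\sqrt k}\big)\le\Lambda_Q(n,\beta).
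$$

With $\beta=\varepsilon/2$, equation (B.1) yields $\sqrt k\,\mathcal K(kn,\varepsilon/\sqrt k)\asymp\mathcal K(n,\varepsilon)$. Theorem 4.2 completes the proof. ∎
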